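\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Age of Information for Multicast Transmission under Common Block Fading: The Worst-Case Cost of Using Few Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an access point (AP) that multicasts status updates to $N$ devices. Li, Zhou, and Chen analyzed the age of information (AoI) when each transmission ends after $K$ acknowledgments (ACKs) or at a fixed or random deadline. We determine how far this scheme can be from the best causal policy when the rate of the shifted exponential service times is random, common to all devices, and drawn independently for each update from a known law. Over all such laws, the worst-case ratio of the scheme's best AoI to the optimal AoI lies between $N$ and $N+1$. If the AP may set $m\ge2$ successive deadlines per update, the worst-case ratio is $\Theta(\log^{(m-1)}N\cdot\log^{(m)}N)$, with absolute constants, provided that the iterated logarithm $\log^{(m-1)}N$ is at least $2$. Thus a second deadline reduces the worst-case loss to $\Theta(\log N\log\log N)$, and $\log^*N-O(1)$ deadlines are necessary and sufficient to keep it bounded. We also give a formula for the optimal AoI under every such law, up to an absolute factor, and attain it by extending the deadline by a constant at each ACK. All results hold for both the average AoI and the average peak AoI.
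\end{abstract}

\section{Introduction}
Many Internet of Things (IoT) applications send the same time-sensitive information to a group of devices. Its freshness is measured by the \emph{age of information} (AoI), the time since the newest update held by a device was generated \cite{kaul}. Devices finish receiving an update at different times, so the access point (AP) must decide when to abandon the slow ones and start again. Li, Zhou, and Chen \cite{lzc} studied a natural rule: stop when $K$ of the $N$ devices have returned an acknowledgment (ACK), or when a deadline expires. They computed its average AoI and average peak AoI for fixed and random deadlines, and found numerically that a tuned deadline lowers both. They did not compare the rule with the best possible policy.

In \cite{lzc}, fading is represented by service times that are independent across devices. The ACKs of some devices then say nothing about the others. However, an obstruction or an interferer near the AP affects all devices together. Each device then acts as a probe of the channel, and early ACKs suggest that the transmission is worth continuing. Under the rule of \cite{lzc}, an ACK can only bring the end of a transmission closer. We ask how much this can cost, and how many deadlines are needed to recover the loss.

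\subsection{Related Works}
Stopping at the $K$-th ACK was introduced by Zhong, Soljanin, and Yates \cite{zsy}, extended to multihop networks in \cite{bsu}, and combined with deadlines in \cite{lzc}. Lin, Lin, and Wei \cite{llw} formulated preemption in rateless-coded multicast as a Markov decision process and derived structural properties of its solution. These studies assume independent links. For a single receiver, fixed cutoffs were optimized in \cite{ayp} and shown to minimize the average peak AoI in \cite{champati}, in line with the restart theorem of Luby, Sinclair, and Zuckerman \cite{lsz}. Age-dependent preemption for one receiver was treated recently in \cite{liu,lua}. With one receiver, no ACK arrives before the transmission is complete, so our question does not arise.

Our methods borrow from sequential analysis. Abandoning bad channel states resembles the quickest search for a rare distribution \cite{lai,ck}. The linear stopping boundary in Section~\ref{sec:opt} has the form of the sequential probability ratio test for a Poisson rate \cite{dkw}. The closest precedent for Section~\ref{sec:m} is the work of Agarwal, Agarwal, Assadi, and Khanna \cite{aaak}. They showed that finding the most biased of $n$ coins in few rounds incurs an iterated-logarithm overhead, and that $\Theta(\log^*n)$ rounds are needed to remove it. We use their idea of stages whose lengths grow as a tower. Their coins are separated by a known gap. In our setting, the useful channel states can be spread over many scales, and we exploit this to obtain a product of two iterated logarithms.

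\subsection{Main Contributions}
We keep the metrics and the shifted exponential service times of \cite{lzc}, but let the service rate be a random variable that is shared by the devices and redrawn for each update. The model of \cite{lzc} is the case of a constant rate. To our knowledge, no comparison with the optimal causal policy was previously available under common fading. Our results are as follows.
\begin{itemize}
\item The worst-case loss of the rule of \cite{lzc}, over all laws of the rate, is a factor between $N$ and $N+1$. The lower bound holds even if $K$ and the deadline are randomized and adapted to all earlier updates.
\item For every law, we give an explicit lower bound on the AoI of all causal policies. A rule that extends its deadline at each ACK meets this bound within a factor of $49$.
\item With $m\ge2$ deadlines per update, the worst-case loss is $\Theta(\ell\log\ell)$ whenever $\ell=\log^{(m-1)}N\ge2$. The upper bound uses preset deadlines, while the lower bound allows each deadline to depend on all ACKs seen so far.
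\end{itemize}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:one}, \ref{sec:opt}, and \ref{sec:m} treat one deadline, arbitrary policies, and $m$ deadlines. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs of the propositions are in the Appendix.

Throughout, $\log$ has base $2$ and $\log^{(i)}$ is its $i$-fold iterate. The least $i$ with $\log^{(i)}N\le1$ is $\log^*N$. We write $\mathrm{tw}_0(y)=y$ and $\mathrm{tw}_{i+1}(y)=2^{\mathrm{tw}_i(y)}$.

\section{System Model}\label{sec:model}
The AP transmits one update at a time and generates it when its transmission starts. Delivering update $j$ to device $n$ takes time
\begin{equation}
T_{n,j}=c+\xi_{n,j}/\Lambda_j,
\end{equation}
where $c>0$ and the $\xi_{n,j}$ are independent exponential variables of mean one. The rates $\Lambda_j\in[0,\infty)$ are independent and identically distributed (i.i.d.), independent of the $\xi_{n,j}$, and not almost surely zero. A zero rate means an infinite service time. The AP knows the law of the rate, which we call the \emph{fading law}, but not its value. As in \cite{lzc}, ACKs are instantaneous and error-free, and every update has fresh service times. Redrawing the common rate is appropriate, for example, when each update uses a new frequency or a new random beam \cite{vtl}.

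When discussing a single update, we omit $j$ and measure time from its generation. The $k$-th smallest service time is $T_N(k)$. A \emph{rule} is a stopping time $\tau$ of the ACK process of the update, including the identities of the senders. The transmission ends at $\tau$, and device $n$ receives the update if $T_n\le\tau$. A \emph{policy} chooses an idle time and a rule for each update, using the past and private random bits, and generates finitely many updates in finite time. Since random bits can be drawn in advance, this covers all causal strategies.

An \emph{$m$-deadline rule} has the form $\tau=\tau_m$, where $\tau_0=0$ and
\begin{equation}\label{eq:stage}
\tau_i=\max\big\{\tau_{i-1},\,\min\{T_N(K_i),D_i\}\big\},\qquad i=1,\dots,m.
\end{equation}
The threshold $K_i\in\{1,\dots,N\}$ and the deadline $D_i\in[0,\infty]$ may depend on all ACKs up to $\tau_{i-1}$. The AP can stop early by setting the remaining deadlines to zero. The fixed and random deadline schemes of \cite{lzc} are policies that use one-deadline rules.

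Let $u_n(t)$ be the generation time of the newest update received by device $n$, with $u_n(0)=0$, and let $\Delta_n(t)=t-u_n(t)$. Let $P_{n,q}$ be the AoI just before the $q$-th reception, or $\infty$ if that reception never occurs. The average AoI and the average peak AoI are
\[
\bar\Delta_n=\limsup_{t\to\infty}\frac1t\,\E\int_0^t\Delta_n(v)\,dv,
\qquad
\bar P_n=\limsup_{q\to\infty}\frac1q\sum_{i=1}^q\E[P_{n,i}].
\]
Let $A$ denote either $\frac1N\sum_n\bar\Delta_n$ or $\frac1N\sum_n\bar P_n$. \emph{Every statement about $A$ holds for both choices.} Let $A^*$ be its infimum over all policies, and $A_m$ its infimum over policies that use only $m$-deadline rules. We study the worst-case loss
\[
\Gamma_m(N)=\sup A_m/A^*,
\]
where the supremum is over $c$ and the fading law. By a change of time unit, fixing $c$ gives the same supremum.

The first proposition reduces AoI bounds to statements about one update. For a device $n$ and a rule $\tau$, put
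\[
\sigma=\min\{T_n,\tau\},\qquad p=\PP(T_n\le\tau).
\]

\begin{prop}\label{p:reduce}
(a) Consider the class of all rules, or the class of $m$-deadline rules. If every bounded rule in the class satisfies $p\le\theta\,\E[\sigma]$, then every policy using that class has $\bar\Delta_n\ge1/\theta$ and $\bar P_n\ge1/\theta$.

(b) If a rule with $c\le\tau\le d<\infty$ and $p>0$ is repeated without idling, then
\[
\bar\Delta_n\le\frac{\E[\tau]}p+\frac{\E[\tau^2]}{2\E[\tau]},
\qquad
\bar P_n\le\frac{\E[\tau]}p+\E[T_n\mid T_n\le\tau].
\]
In particular, both are at most $\E[\tau]/p+d$.
\end{prop}
\begin{proof}See Appendix A.\end{proof}

\section{Analysis of Average (Peak) AoI with One Deadline}\label{sec:one}
Define
\[
h_k(\lambda)=\frac{k\lambda}{1+ck\lambda}.
\]
This is the reciprocal of the mean time to the first ACK from $k$ devices when $\Lambda=\lambda$. We first show that, up to a constant factor, the best AoI with one deadline does not depend on $N$.

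\begin{prop}\label{p:one}
For every $N$ and every fading law,
\[
\frac1{\E[h_1(\Lambda)]}\le A_1\le\frac4{\E[h_1(\Lambda)]}.
\]
\end{prop}
\begin{proof}See Appendix B.\end{proof}

The lower bound holds because a one-deadline rule spends at least as long in a bad channel state as in a good one. Other rules can recognize a good state from the first ACK, which comes up to $N$ times sooner than the reception at a given device. The next proposition shows that this determines the worst case.

\begin{prop}\label{p:N}
For every $N\ge1$,
\[
N\le\Gamma_1(N)\le N+1.
\]
The lower bound is approached by fading laws with one zero and one positive rate.
\end{prop}
\begin{proof}See Appendix C.\end{proof}

\section{Analysis of Average (Peak) AoI with Arbitrary Policies}\label{sec:opt}
To compare $m$-deadline rules with the optimum, we need the order of $A^*$ for every fading law. Define
\begin{equation}\label{eq:rho}
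\rho=\inf_{r\ge0}\Big\{r+\E\big[h_N(\Lambda);\,\Lambda>r\big]\Big\},
\end{equation}
where $\E[Z;\mathcal C]$ means $\E[Z\mathbf 1_{\mathcal C}]$. The first term bounds the reception rate in states with $\Lambda\le r$. The second bounds the rate at which better states can be detected. We have $\rho>0$ because $\PP(\Lambda>0)>0$, and taking $r=0$ gives $\rho\le1/c$.

\begin{prop}\label{p:opt}
For every $N$ and every fading law,
\[
1/\rho\le A^*\le49/\rho.
\]
With $b=2/(N\rho)$, the upper bound is achieved by repeating the following rule. Start with the deadline $c+\min\{c,b\}$, extend it by $4b$ at each ACK, and stop when it expires or when $\lceil N/2\rceil$ ACKs have arrived.
\end{prop}
\begin{proof}See Appendix D.\end{proof}

\section{Analysis of Average (Peak) AoI with $m$ Deadlines}\label{sec:m}
\subsection{Upper Bound for the $m$-Deadline Case}
The rule in Proposition~\ref{p:opt} uses $\lceil N/2\rceil$ deadlines, but most of them can be omitted. A bad state is exponentially unlikely to produce $k$ ACKs on time. After a check for $k$ ACKs, the next check can therefore wait until $2^k$ ACKs are due. The main cost lies in the first check, which must be matched to the fading law.

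\begin{prop}\label{p:upper}
There is an absolute constant $C$ such that, for all integers $m,\ell\ge2$ with $N\le\mathrm{tw}_{m-1}(\ell)$,
\[
\Gamma_m(N)\le C\,\ell\log\ell.
\]
\end{prop}
\begin{proof}See Appendix E.\end{proof}

\subsection{Lower Bound for the $m$-Deadline Case}
The matching example has one common bad state and many rare good states, whose ACK rates are $2^s$. To distinguish state $s$ well enough from the bad state, the first stage needs about $\ell/s$ ACKs. We weight the states so that a first deadline of any length is efficient for only a few values of $s$. The loss is then of order $\sum_s\ell/s$.

\begin{prop}\label{p:lower}
There is an absolute constant $C'>0$ such that, for all $m\ge2$ and real $\ell\ge2$ with $N\ge\mathrm{tw}_{m-1}(\ell)$,
\[
\Gamma_m(N)\ge C'\ell\log\ell.
\]
\end{prop}
\begin{proof}See Appendix F.\end{proof}

\subsection{Worst-Case Loss for the $m$-Deadline Case}
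\begin{corollary}\label{c:main}
Uniformly over $m\ge2$ and $N\ge\mathrm{tw}_{m-1}(2)$,
\[
\Gamma_m(N)=\Theta\big(\log^{(m-1)}N\cdot\log^{(m)}N\big).
\]
For a sequence $m=m(N)$, the loss $\Gamma_m(N)$ is bounded if and only if $\log^*N-m$ is bounded above.
\end{corollary}
\begin{proof}
Put $\ell=\log^{(m-1)}N$, and apply Proposition~\ref{p:upper} with $\lceil\ell\rceil$ and Proposition~\ref{p:lower} with $\ell$. For the second claim, $\log^*N-m$ is bounded above exactly when $N\le\mathrm{tw}_{m-1}(\ell_0)$ for some constant $\ell_0$. Now use the same two propositions, and Proposition~\ref{p:N} when $m=1$.
\end{proof}

\section{Examples and Discussions}\label{sec:ex}
The following figures come from the bounds above and involve no simulation.

\emph{Constant rate.} If $\Lambda=\lambda$ as in \cite{lzc}, then $\rho\le\min\{\lambda,1/c\}$. Hence $A_1\le4(c+1/\lambda)\le8A^*$. A loss that grows with $N$ therefore requires a random common rate.

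\emph{Blockage.} Take $N=10$ and $c=0.1$, as in \cite{lzc}. Let $\Lambda=1/3$ with probability $0.01$, and $\Lambda=0$ otherwise. Proposition~\ref{p:one} gives $A_1\ge310$. Consider the rule that stops at time $0.3$ if no ACK has arrived, and otherwise continues until time $9.1$ or the $N$-th ACK. It has
\[
p\ge0.01\,(1-e^{-2/3}-e^{-3})>0.00436,\qquad
\E[\tau]\le0.3+0.088\,(1-e^{-2/3})<0.343.
\]
Proposition~\ref{p:reduce}(b) gives $A_2<88$. Here a second deadline beats every fixed or random deadline by a factor above $3.5$.

\emph{Rayleigh fading.} Let $\Lambda$ be exponential with mean $\lambda$, as when the rate is proportional to a Rayleigh power gain. Suppose $W=\min\{N,1/(c\lambda)\}\ge3$, and put $r_0=\frac\lambda2\ln W$. For $r<r_0$,
\[
\E[h_N(\Lambda);\Lambda>r]\ge h_N(r_0)e^{-r_0/\lambda}
\ge\tfrac12\min\{1/c,Nr_0\}\,W^{-1/2}\ge\tfrac\lambda4\sqrt W.
\]
Thus $\rho\ge\frac\lambda4\ln W$, whereas $A_1\ge1/\lambda$. One deadline loses a factor $\Omega(\log W)$ even for this standard law.

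We have not optimized the constants in Propositions~\ref{p:opt}--\ref{p:lower}. Corollary~\ref{c:main} describes growth rates and does not give sharp values for small networks. The gains also rely on a new update seeing a new fade. We make no claim about fading that persists across updates.

\section{Conclusions}\label{sec:con}
For shifted exponential service with a common rate that is redrawn for each update, stopping at $K$ ACKs or at one deadline loses a worst-case factor between $N$ and $N+1$ in average (peak) AoI. Randomizing the deadline does not remove this loss. Two deadlines reduce it to $\Theta(\log N\log\log N)$, and about $\log^*N$ deadlines reduce it to a constant. Extending the deadline by a suitable fixed amount at each ACK also achieves a constant factor for every fading law.

\section*{Appendix}
We use the following facts repeatedly.

For a bounded rule, let $D$ be the time at which it stops if no ACK arrives. If $D\le c$, then $p=0$ and the condition in Proposition~\ref{p:reduce}(a) is trivial. When checking that condition, we may therefore assume $D>c$. Then
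\begin{equation}\label{eq:first}
\sigma\ge\min\{T_N(1),D\}\ge c,\qquad
\{T_n\le\tau\}\subseteq\{T_N(1)\le D\}.
\end{equation}
Given $\Lambda$, each pending device sends its ACK at rate $\Lambda$ after time $c$. Optional stopping therefore gives
\begin{equation}\label{eq:comp}
\PP(T_n\le\tau\mid\Lambda)=\Lambda\,\E[\sigma-c\mid\Lambda].
\end{equation}
We also use $1-e^{-z}\ge z/(1+z)$ for $z\ge0$. Finally, Chebyshev's association inequality states that $\E[f(\Lambda)g(\Lambda)]\le\E[f(\Lambda)]\,\E[g(\Lambda)]$ for bounded $f$ and $g$, with $f$ nondecreasing and $g$ nonincreasing.

\subsection{Proof of Proposition 1}
In this proof, subscript $j$ indexes updates. Let $a_j$ be the AoI of device $n$ when update $j$ is generated, and let $I_j$ indicate that the device receives it. The value $a_j$ is determined before update $j$ is sent. Receiving that update increases $u_n$ by exactly $a_j$.

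(a) Fix $t$, and truncate every rule so that it stops by absolute time $t$. Both classes are closed under truncation. Summing over the updates generated by time $t$, we have $\sum_ja_jI_j=t-\Delta_n(t)$. The AoI is at least $a_j$ during the first $\sigma_j$ time units of update $j$. Conditioning on the past of each update gives
\[
G(t):=\E\int_0^t\Delta_n(v)\,dv
\ge\E\sum_ja_j\sigma_j
\ge\frac1\theta\,\E\sum_ja_jI_j
=\frac{t-\E[\Delta_n(t)]}\theta.
\]
Thus $G'+\theta G\ge t$ almost everywhere, with $G(0)=0$. Multiplying by $e^{\theta t}$ and integrating gives $G(t)\ge t/\theta-1/\theta^2$. Hence $\bar\Delta_n\ge1/\theta$.

For the peak AoI, we may assume that the $q$-th reception occurs almost surely. The hypothesis extends to unbounded rules by monotone convergence. The first $q$ peaks sum to at least the time of the $q$-th reception. That time is at least $\sum_j\sigma_j$, summed over the updates generated before the reception. This sum has mean at least $\theta^{-1}\E\sum_jI_j=q/\theta$.

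(b) The area under $\Delta_n$ during update $j$ is at most $a_j\tau_j+\tau_j^2/2$. Sum over the updates generated by time $t$, now without truncation. Since $\sum_ja_jI_j\le t$ and $\sum_j\tau_j\le t+d$, conditioning on the past gives
\[
\E\sum_ja_j\tau_j=\frac{\E[\tau]}p\,\E\sum_ja_jI_j\le\frac{\E[\tau]}p\,t,
\qquad
\E\sum_j\tau_j^2\le\frac{\E[\tau^2]}{\E[\tau]}(t+d).
\]
This bounds $\bar\Delta_n$. The first $q$ peaks sum to the generation time of the $q$-th received update plus the $q$ successful service times. By Wald's identity, their mean is at most $q\E[\tau]/p+q\E[T_n\mid T_n\le\tau]$. \qed

\subsection{Proof of Proposition 2}
By \eqref{eq:comp}, for $\Lambda>0$ we have $\E[\sigma\mid\Lambda]\ge(c+1/\Lambda)\PP(T_n\le\tau\mid\Lambda)$. Hence, for all $\Lambda\ge0$,
\[
\PP(T_n\le\tau\mid\Lambda)\le h_1(\Lambda)\,\E[\sigma\mid\Lambda].
\]
For a one-deadline rule, $\sigma=\min\{T_n,T_N(K_1),D_1\}$ is nonincreasing in $\Lambda$ when $\xi_1,\dots,\xi_N$ are fixed. The association inequality gives $p\le\E[h_1(\Lambda)]\E[\sigma]$. Proposition~\ref{p:reduce}(a) proves the lower bound.

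For the upper bound, take $K_1=N$ and $D_1=2c$. Then $p=\E[1-e^{-c\Lambda}]\ge c\,\E[h_1(\Lambda)]$. Proposition~\ref{p:reduce}(b) gives $A_1\le2/\E[h_1(\Lambda)]+2c$, and $h_1\le1/c$ completes the proof. \qed

\subsection{Proof of Proposition 3}
\emph{Upper bound.} Put $F(t)=\PP(T_N(1)\le t)$ and
\[
R(t)=\frac{\E[\min\{T_N(1),t\}]}{F(t)},\qquad t>c.
\]
By \eqref{eq:first}, every bounded rule has $\E[\sigma]\ge p\inf R$. Thus $A^*\ge\inf R$.

The function $R$ is continuous and tends to infinity as $t\downarrow c$. Fix $D_0>c$, let $D$ minimize $R$ on $(c,D_0]$, and use the rule $\tau=\min\{T_N(1),D\}$. By symmetry, $p=F(D)/N$, and so
\[
\frac{\E[\tau]}p=NR(D),\qquad
\E[T_n\mid T_n\le\tau]=\frac{\E[\tau;T_N(1)\le D]}{F(D)}\le R(D).
\]
For $0\le t<D$, the choice of $D$ gives $\E[\min\{\tau,t\}]\ge R(D)F(t)$. Therefore
\[
\E[(\tau-t)^+]\le R(D)\big(F(D)-F(t)\big)\le R(D)\,\PP(\tau>t).
\]
Integrating over $t$ gives $\E[\tau^2]/2\le R(D)\E[\tau]$. By Proposition~\ref{p:reduce}(b), $A_1\le(N+1)R(D)$. Letting $D_0\to\infty$ gives $A_1\le(N+1)A^*$.

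\emph{Lower bound.} Let $c=\epsilon^2$, and let $\Lambda=1$ with probability $\epsilon$ and $\Lambda=0$ otherwise. Proposition~\ref{p:one} gives $A_1\ge1/\epsilon$.

Consider the two-deadline rule that stops at $c+\epsilon$ if no ACK has arrived, and otherwise continues until time $d=\epsilon^{-1/2}$ or the $N$-th ACK. As $\epsilon\to0$,
\begin{align*}
\E[\tau]&\le\epsilon^2+\epsilon+N\epsilon^2d=(1+o(1))\,\epsilon,\\
p&\ge\epsilon\big(1-e^{-N\epsilon}-e^{-(d-c)}\big)=(1-o(1))\,N\epsilon^2.
\end{align*}
Proposition~\ref{p:reduce}(b) gives $A^*\le A_2\le(1+o(1))/(N\epsilon)$. Hence $\Gamma_1(N)\ge N$. \qed

\subsection{Proof of Proposition 4}
\emph{Lower bound.} Fix a bounded rule and $r\ge0$. By \eqref{eq:comp},
\[
\PP(T_n\le\tau,\ \Lambda\le r)\le r\,\E[\sigma].
\]
Put $g(\Lambda)=\E[\min\{T_N(1),D\}\mid\Lambda]$, which is nonincreasing in $\Lambda$. Since $\PP(T_N(1)\le D\mid\Lambda)=N\Lambda(g(\Lambda)-c)$, this probability is at most $h_N(\Lambda)g(\Lambda)$, as in Appendix B. By \eqref{eq:first} and the association inequality,
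\[
\PP(T_n\le\tau,\ \Lambda>r)
\le\E[h_N(\Lambda)g(\Lambda);\Lambda>r]
\le\E[h_N(\Lambda);\Lambda>r]\,\E[\sigma].
\]
Adding the two bounds and taking the infimum over $r$ gives $p\le\rho\,\E[\sigma]$. Hence $A^*\ge1/\rho$.

\emph{A family of rules.} We set up the upper bound in a form that Appendix E also uses. Take $b$ as the unit of time, so that $\rho=2/N$. Write $\nu=N\Lambda$ and $\phi(\nu)=\nu/(1+c\nu)=h_N(\Lambda)$. The lower bound, the inequality $\rho\le1/c$, and \eqref{eq:rho} at $r=1/N$ give
\begin{equation}\label{eq:norm}
A^*\ge N/2,\qquad c\le N/2,\qquad\E[\phi(\nu);\nu\ge1]\ge1/N.
\end{equation}
Let $K=\lceil N/2\rceil$. From time $c$ until the $K$-th ACK, the total ACK rate lies in $[\nu/2,\nu]$.

For $x\ge1$ and $0<a\le4/x$, put
\[
d_k=c+a+4(k-1)/x,\qquad k=1,\dots,K.
\]
Let $S\subseteq\{1,\dots,K\}$ contain $K$. The rule $(x,a,S)$ stops at the $K$-th ACK, or earlier at the first $d_k$, $k\in S$, by which fewer than $k$ ACKs have arrived. It is an $|S|$-deadline rule.

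Let $M$ be the number of ACKs that this rule collects. Then $p=\E[M]/N$ and $\tau\le c+4K\le9N/2$. By Proposition~\ref{p:reduce}(b) and \eqref{eq:norm}, repeating the rule gives
\begin{equation}\label{eq:ratio}
A\le N\frac{\E[\tau]}{\E[M]}+\frac{9N}2,
\qquad
\frac A{A^*}\le2\frac{\E[\tau]}{\E[M]}+9.
\end{equation}

Fix $\nu\ge x$. The gaps $T_N(k+1)-T_N(k)$, $1\le k<K$, are independent exponential variables with means at most $2/x$, and are independent of $T_N(1)$. They are dominated by i.i.d.\ variables $Z_k$ of mean $2/x$. The running averages of the $Z_k$ form a reverse martingale. By Doob's maximal inequality, with probability at least $1/2$ none of them exceeds $4/x$. If this happens and $T_N(1)\le c+a$, then $T_N(k)\le d_k$ for every $k$, and $M=K$. Thus
\begin{equation}\label{eq:yield}
\E[M]\ge\frac N4\,\E[1-e^{-\nu a};\nu\ge x].
\end{equation}
For $a=\min\{c,1/x\}$ and $\nu\ge x$, we have $1-e^{-\nu a}\ge\nu a/(1+\nu a)\ge c\phi(\nu)/2$. For this choice of $a$,
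\begin{equation}\label{eq:yield2}
\E[M]\ge\frac{Nc}8\,\E[\phi(\nu);\nu\ge x].
\end{equation}

\emph{Upper bound.} The rule in the proposition has $x=1$, $a=\min\{c,1\}$, and $S=\{1,\dots,K\}$. It satisfies $\tau\le2c+4M$. By \eqref{eq:norm} and \eqref{eq:yield2}, $\E[M]\ge c/8$. Hence $\E[\tau]/\E[M]\le20$, and \eqref{eq:ratio} gives $A\le49N/2=49/\rho$. \qed

\subsection{Proof of Proposition 5}
We keep the notation and the time unit of Appendix D. By \eqref{eq:ratio}, it suffices to find a rule $(x,a,S)$ with $|S|\le m$ and $\E[\tau]/\E[M]=O(\ell\log\ell)$.

Put $X=2^\ell$. For $x\in[1,X]$, define
\[
\kappa_1=\kappa_1(x)=\Big\lceil\frac\ell{\log(2x)}\Big\rceil,
\qquad\kappa_2=X,
\qquad\kappa_{i+1}=2^{\kappa_i}\quad(i\ge2).
\]
These integers are strictly increasing, and $\kappa_{i+1}\le(2x)^{\kappa_i}$ for all $i\ge1$. Hence
\begin{equation}\label{eq:sum}
\sum_{i\ge1}\kappa_{i+1}(4x)^{-\kappa_i}\le\sum_{i\ge1}2^{-\kappa_i}\le1.
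\end{equation}
Let $S=\{\kappa_i:\kappa_i<K\}\cup\{K\}$. Since $\kappa_m=\mathrm{tw}_{m-1}(\ell)\ge N$, we have $|S|\le m$. After the check for $\kappa_i$ ACKs, the next deadline is at most $c+4\kappa_{i+1}/x$.

Call a state \emph{slow} if $\nu<1/(16e)$. In any other state, the ACK rate is at least $1/(32e)$ between times $c$ and $\tau$, so
\begin{equation}\label{eq:fast}
\E[\tau-c\mid\nu]\le32e\,\E[M\mid\nu].
\end{equation}
In a slow state, a union bound over sets of $k$ devices gives
\begin{equation}\label{eq:slow}
\PP(T_N(k)\le d_k\mid\nu)\le\frac{(4\nu k/x)^k}{k!}\le(4x)^{-k}.
\end{equation}
By \eqref{eq:norm}, at least one of the following two cases holds.

\emph{Case 1: $\E[\phi(\nu);\nu\ge X]\ge1/(2N)$.} Take $x=X$ and $a=\min\{c,1/X\}$. Then $\kappa_1=1$, and \eqref{eq:yield2} gives $\E[M]\ge c/16$.

To pass the check for $k$ ACKs, one device must finish by $c+a$ and $k-1$ others by $c+4k/x$. In a slow state, this has probability at most
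\[
\nu a\,\frac{(4\nu k/x)^{k-1}}{(k-1)!}
=\frac{ax}4\cdot\frac{(4\nu k/x)^k}{k!}
\le\frac{ax}4(4x)^{-k}.
\]
By \eqref{eq:sum}, in a slow state,
\[
\E[\tau-c\mid\nu]\le a+\sum_i\frac{4\kappa_{i+1}}x\cdot\frac{ax}4(4x)^{-\kappa_i}\le2a\le2c.
\]
With \eqref{eq:fast}, this gives $\E[\tau]\le3c+32e\,\E[M]\le(48+32e)\E[M]$.

\emph{Case 2: $\E[\phi(\nu);1\le\nu<X]\ge1/(2N)$.} Take $a=4/x$, with $x$ to be chosen. By \eqref{eq:sum} and \eqref{eq:slow}, in a slow state,
\[
\E[\tau-c\mid\nu]\le4(\kappa_1+1)/x\le8\kappa_1/x.
\]
By \eqref{eq:yield}, $\E[M]\ge N\PP(\nu\ge x)/5$. Together with \eqref{eq:fast}, these bounds give
\begin{equation}\label{eq:case2}
\frac{\E[\tau]}{\E[M]}\le32e+40\,\frac{c+\kappa_1(x)/x}{N\PP(\nu\ge x)}.
\end{equation}
Let
\[
\eta=\sup_{1\le x\le X}\frac{N\PP(\nu\ge x)}{c+\kappa_1(x)/x}.
\]
Using $\phi(1)\le1$, $0\le\phi'\le1$, and $c\phi\le1$, we obtain
\begin{align*}
\frac12&\le N\E[\phi(\min\{\nu,X\});\nu\ge1]
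=N\phi(1)\PP(\nu\ge1)+N\int_1^X\phi'(x)\PP(\nu\ge x)\,dx\\
&\le\eta\Big(c\phi(X)+\kappa_1(1)+\int_1^X\frac{\kappa_1(x)}x\,dx\Big)
\le\eta\big(1+2\ell+\ell\ln(1+\ell)\big).
\end{align*}
The last step substitutes $x=2^y$ and uses $\kappa_1\le1+\ell/(1+y)$. Thus $1/\eta=O(\ell\log\ell)$. Choose $x$ attaining at least half of the supremum. Then \eqref{eq:case2} is at most $32e+80/\eta=O(\ell\log\ell)$. \qed

\subsection{Proof of Proposition 6}
Since $\Gamma_m(N)\ge1$, we may assume that $\ell$ exceeds a large absolute constant.

\emph{Step 1: The fading law.} Put $J=\lfloor\ell/10\rfloor$ and $s_0=\lceil\sqrt J\rceil$. For $s=s_0,\dots,J$, let
\[
k_s=\lceil J/s\rceil,\qquad w_s=k_s2^{-s},\qquad L=\sum_{s=s_0}^Jk_s.
\]
For large $J$,
\begin{equation}\label{eq:par}
\tfrac13J\ln J\le L\le J^2\le2^{s_0},\qquad
w_{s+1}\le w_s/2,\qquad
\sum_sw_s\le1.
\end{equation}
Take $c=2^{-J}$. Let $\nu=N\Lambda$ equal $2^s$ with probability $w_s/(NL)$, and call this state $s$. With the remaining probability, which is at least $1/2$, let $\nu=1/L$, and call this the bad state. We write $\PP_s$ and $\PP_{\mathrm b}$ for the conditional laws.

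Since $c2^s\le1$, for $r<1/N$ we have
\[
\E[h_N(\Lambda);\Lambda>r]\ge\sum_s\frac{w_s}{NL}\cdot\frac{2^s}2=\frac1{2N}.
\]
Thus $\rho\ge1/(2N)$, and Proposition~\ref{p:opt} gives
\begin{equation}\label{eq:optN}
A^*\le98N.
\end{equation}

Define $z_1=1$ and $z_{i+1}=2^{8Jz_i}$. The numbers $t_i=10Jz_i$ satisfy $t_1\le\ell$. They also satisfy $2^Jt_{i+1}\le2^{t_i}$, because $10J\le2^J$. By induction, $2^Jt_m\le\mathrm{tw}_{m-1}(\ell)\le N$. In particular,
\begin{equation}\label{eq:tower}
z_m/N\le c.
\end{equation}

Fix a device $n$ and a bounded $m$-deadline rule with $D>c$. Put $B=\E_{\mathrm b}[\sigma]$, so that $c\le B\le2\E[\sigma]$. With $\tau_i$ as in \eqref{eq:stage}, let $\sigma_i=\min\{T_n,\tau_i\}$, and let $M_i$ be the number of ACKs by time $\sigma_i$.

\emph{Step 2: The first stage.} Put $a=(D_1-c)^+$. In the bad state, $T_N(1)-c$ is exponential with mean $L$. Hence
\[
B\ge L(1-e^{-a/L})\ge\tfrac12\min\{a,1\}.
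\]
In state $s$, the count $M_1$ is bounded by a binomial variable of mean at most $2^sa$. Thus $\E_s[M_1(M_1-1)]\le(2^sa)^2$, and Markov's inequality gives
\[
\PP_s(M_1>k_s)\le\min\{1,(a/w_s)^2\}.
\]
The $w_s$ decrease at least geometrically, so $\sum_{w_s\le a}w_s\le2a$ and $\sum_{w_s>a}a^2/w_s\le2a$. Since also $\sum_sw_s\le1$,
\begin{equation}\label{eq:stage1}
\sum_sw_s\,\PP_s(M_1>k_s)\le\min\{4a,1\}\le8B.
\end{equation}

\emph{Step 3: The later stages.} Fix $s$, and set $n_1=k_s$ and $n_i=z_i$ for $i\ge2$. For $2\le i\le m$, let $\mathcal H$ be the ACK history up to $\sigma_{i-1}$. We claim that, for each such history,
\begin{equation}\label{eq:couple}
\E_s[M_i-M_{i-1}\mid\mathcal H]
\le2^s\,\E_s[\sigma_i-\sigma_{i-1}\mid\mathcal H]
\le2^s\,\E_{\mathrm b}[\sigma_i-\sigma_{i-1}\mid\mathcal H].
\end{equation}
If device $n$ has already finished, all terms vanish. Otherwise, $\mathcal H$ determines $K_i$ and $D_i$. The first inequality holds because the total ACK rate is at most $2^s$. For the second, the remaining service times after $\max\{\sigma_{i-1},c\}$ are independent exponential variables of rate $\nu/N$. By \eqref{eq:stage}, $\sigma_i$ is a nondecreasing function of them, and they are stochastically larger in the bad state.

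The likelihood ratio of $\mathcal H$ under $\PP_s$ relative to $\PP_{\mathrm b}$ is
\[
(2^sL)^{M_{i-1}}
\exp\Big(-\frac{2^s-1/L}N\sum_{n'=1}^N\big(\min\{T_{n'},\sigma_{i-1}\}-c\big)^+\Big)
\le2^{2sM_{i-1}},
\]
where we used $L\le2^s$. On $\{M_{i-1}\le n_{i-1}\}$, this is at most $2^{4Jz_{i-1}}$. For $i=2$ the reason is that $sk_s\le2J$, and for $i>2$ it is that $s\le J$. Changing measure in \eqref{eq:couple} therefore gives
\[
\E_s[M_i-M_{i-1};\,M_{i-1}\le n_{i-1}]\le2^s\,2^{4Jz_{i-1}}B\le2^{5Jz_{i-1}}B.
\]
Since $n_i-n_{i-1}\ge z_i/2$, Markov's inequality yields
\[
\PP_s(M_{i-1}\le n_{i-1},\ M_i>n_i)\le2\cdot2^{-3Jz_{i-1}}B.
\]
The coefficients of $B$ sum to at most one over $i\ge2$. Consequently,
\begin{equation}\label{eq:later}
\PP_s(M_m>z_m)\le\PP_s(M_1>k_s)+B.
\end{equation}

\emph{Step 4: The AoI bound.} If $T_n\le\tau$, then $M_m$ is the rank of $T_n$ among the $N$ service times. This rank is uniformly distributed under $\PP_s$. By \eqref{eq:tower}, \eqref{eq:later}, and $c\le B$,
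\[
\PP_s(T_n\le\tau)\le\PP_s(M_m>z_m)+z_m/N\le\PP_s(M_1>k_s)+2B.
\]
In the bad state, \eqref{eq:comp} gives $\PP_{\mathrm b}(T_n\le\tau)\le B/(NL)$. Averaging over the states and using \eqref{eq:par} and \eqref{eq:stage1}, we obtain
\[
p\le\frac{B+8B+2B}{NL}\le\frac{22}{NL}\,\E[\sigma].
\]
Proposition~\ref{p:reduce}(a) now gives $A_m\ge NL/22$. By \eqref{eq:par} and \eqref{eq:optN},
\[
\frac{A_m}{A^*}\ge\frac L{22\cdot98}=\Omega(\ell\log\ell),
\]
with a constant independent of $m$ and $N$. \qed

\end{document}
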